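# Lower Bounds for Bandit Policies Driven by Consensus-Averaged Rewards Over Directed Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We study adversarial bandit agents that learn only from a consensus average of their neighborhood's rewards, to which a neighbor on a different arm contributes zero. This is the feedback, read literally, of the distributed Exp3 policy of Nakamura, Hayashi, and Inuiguchi. Let $a$ be the lower bound on the consensus weights. We show that the policy earns a fraction $a$ of the best arm's reward, up to a sublinear term. As the numbers of arms and agents grow, no privately randomized policy with this feedback guarantees a larger fraction against an adaptive adversary, or against an oblivious one when agents far outnumber rounds. With three agents and enough arms, an oblivious adversary already forces linear regret on every such policy, whereas shared randomness gives regret $O(\sqrt T)$. Finally, we take two arms with i.i.d. rewards, a fixed number of agents, and any network in which every agent always has an in-neighbor. The worst-case regret of the distributed Exp3 policy is then $\Theta(T^{3/4})$ with its published tuning and $\Theta(T^{2/3})$ with the best tuning.

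***key words:*** *multi-armed bandit problem, consensus, regret lower bound, shared randomness*

## 1. Introduction

In the adversarial multi-armed bandit problem, an agent chooses one of $K$ arms in each of $T$ rounds and competes with the best fixed arm. The Exp3 policy achieves regret $O(\sqrt{KT\ln K})$ by dividing each observed reward by the probability of observing it [1].

Several cooperative versions have been analyzed on fixed undirected graphs. Cesa-Bianchi et al. bounded the average regret [2], Bar-On and Mansour bounded the individual regret [3], and Yi and Vojnović gave lower bounds [4]. Qiu et al. found the minimax rate, up to logarithms, for agent-dependent losses under gossip communication [5]. All these bounds grow as $\sqrt T$, and the algorithms correct each shared observation for the probability with which it was made.

Nakamura, Hayashi, and Inuiguchi proposed a lighter scheme for directed time-varying networks [6]. Each agent averages the raw rewards that its neighborhood obtained from its own chosen arm, and passes this number to Exp3. They state an $O(\sqrt T)$ bound for every network, and leave open the role of connectivity, the behavior of large networks, and the best parameters.

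This paper asks what any learning rule can do with that number. The average mixes the reward of an arm with its popularity, so the bound of [6] fails when the estimator is read literally (see Sect. 2). We prove that the policy secures a fraction $a$ of the optimal reward. We then prove, in three regimes, that no other rule using only the average and private randomness secures an asymptotically larger fraction. For two arms we also find the exact order of the regret of the original policy.

The closest lower bound we know concerns players that lose their reward when they collide. There, Bubeck et al. showed that private randomness entails linear regret against an *adaptive* adversary [7]. Against an *oblivious* adversary, Gan recently obtained regret $\tilde O(\sqrt T)$ without collision information or shared randomness [8]. Consensus feedback behaves differently: shared randomness separates linear from square-root regret even against an oblivious adversary.

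Our constructions borrow three ideas. Withholding reward from likely arms appears in [7]. Letting the adversary imitate a sender is the symmetrization argument for arbitrarily varying channels [9]. Lock-in through early chance events goes back to Arthur [10]; related effects in bandits are studied in [11] and [12], the latter also switching the rewards after a population has agreed.

Section 2 defines the feedback and the class of policies. Section 3 proves the bounds for this class. Section 4 analyzes the two-armed case, and Sect. 5 concludes.

## 2. Consensus-Driven Policies

There are $N$ agents, $K\ge2$ arms, and rounds $t=1,\dots,T$. Agent $i$ chooses arm $k_i(t)$, and every agent on arm $k$ earns $x_k(t)\in[0,1]$. Fix $0<a\le1/2$. As in [6], the weights $a_{ij}(t)$ form a row-stochastic matrix. They are at least $a$ if $j=i$ or $j$ is an in-neighbor of $i$ in round $t$, and zero otherwise.

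Define

$$
y_{i,k}(t)=x_k(t)\Big(a_{ii}(t)+\sum_{j\ne i}a_{ij}(t)\,\mathbf 1[k_j(t)=k]\Big). \tag{1}
$$

The *consensus signal* of agent $i$ is $Y_i(t)=y_{i,k_i(t)}(t)$. The distributed Exp3 policy has parameters $0<\alpha<1$ and $0<\beta\le\alpha/K$. Starting from equal weights $w_{i,k}(1)$, the agents draw their arms independently with probabilities

$$
p_{i,k}(t)=(1-\alpha)\frac{w_{i,k}(t)}{W_i(t)}+\frac\alpha K,\qquad W_i(t)=\sum_k w_{i,k}(t), \tag{2}
$$

and update

$$
\hat X_{i,k}(t)=\frac{Y_i(t)\,\mathbf 1[k_i(t)=k]}{p_{i,k}(t)},\qquad w_{i,k}(t+1)=w_{i,k}(t)e^{\beta\hat X_{i,k}(t)}. \tag{3}
$$

The indicator in (1) expresses two conventions of [6]: an agent observes only its own arm, and an unchosen arm is recorded as zero. Thus $\hat X_{i,k}$ is unbiased for $y_{i,k}$, whereas the proof in [6] needs it to be unbiased for $x_k$. One could instead read [6] as letting every neighbor contribute $x_k(t)$ whatever it played. The bound of [6] is then valid, but the policy reduces to $N$ independent copies of Exp3 and the network has no effect. We study (1).

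We call a policy *consensus-driven* if

$$
k_i(t)=f_{i,t}\big(\omega_i,Y_i(1),\dots,Y_i(t-1)\big),
$$

where the private random seeds $\omega_1,\dots,\omega_N$ are independent. The measurable maps $f_{i,t}$ are arbitrary and may depend on $N$, $K$, $T$, and $a$. The class contains (2)–(3), every other bandit algorithm run on $Y_i$, and protocols in which agents signal through their choices. It excludes policies that separately use the agent's own reward or the current weights. Some such restriction is necessary, since an agent can discard its neighbors' data and run Exp3 alone.

An *environment* generates the rewards and weights, possibly at random and with knowledge of the policy. It is *oblivious* if they are independent of the agents' seeds. It is *adaptive* if round $t$ may depend on the arms chosen before round $t$.

## 3. Regret Analysis

We measure performance by the pseudo-regret of [6]:

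$$
\overline{\mathrm{Regret}}=R^*-S,\quad R^*=N\max_k\mathbb E\sum_t x_k(t),\quad S=\sum_i\mathbb E\sum_t x_{k_i(t)}(t). \tag{4}
$$

We first record what the standard Exp3 argument [1] gives for this feedback.

**Theorem 1:** In every environment, the distributed Exp3 policy satisfies

$$
S\ge aR^*-(\alpha+\beta K)R^*-\frac{N\ln K}{\beta}. \tag{5}
$$

In particular, if $T\ge K\ln K$, $\beta=\sqrt{\ln K/(2KT)}$, and $\alpha=\beta K$, then $S\ge aR^*-2N\sqrt{2KT\ln K}$.

*Proof:* We have $\beta\hat X_{i,l}\le1$ and $w_{i,l}/W_i\le p_{i,l}/(1-\alpha)$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$
\ln\frac{W_i(t+1)}{W_i(t)}\le\frac{\beta}{1-\alpha}\Big(Y_i(t)+\beta\sum_l\hat X_{i,l}(t)\Big).
$$

Sum over $t\le\tau$ and use $W_i\ge w_{i,k}$ to get

$$
(1-\alpha)\sum_{t\le\tau}\hat X_{i,k}(t)\le\frac{\ln K}\beta+\sum_{t\le\tau}\Big(Y_i(t)+\beta\sum_l\hat X_{i,l}(t)\Big).
$$

Given the past and the vector $(y_{i,l}(t))_l$, the mean of $\hat X_{i,l}(t)$ is $y_{i,l}(t)\le x_l(t)$. Let $\tau\le T$ be any random time such that $\{t\le\tau\}$ is determined before round $t$. Taking expectations gives

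$$
\mathbb E\sum_{t\le\tau}\big(y_{i,k}(t)-Y_i(t)\big)\le(\alpha+\beta K)\frac{R^*}N+\frac{\ln K}\beta. \tag{6}
$$

Take $\tau=T$ and the best arm $k$. Use $y_{i,k}\ge ax_k$ and $Y_i\le x_{k_i}$, and sum over $i$. The last claim follows from $R^*\le NT$. □

The next theorem shows that changing the learning rule cannot improve the factor $a$.

**Theorem 2:** Let $n\ge3$ be an integer, $K\ge n^3$, and $N\ge n$. For every $T$ and every consensus-driven policy, there is an adaptive environment with

$$
R^*\ge\frac{NT}2\Big(1-\frac2n\Big),\qquad S\le\frac{NT}2\Big(a+\frac5n\Big). \tag{7}
$$

If $N\ge nT$, the environment can be chosen oblivious.

*Proof:* We hide a set of good arms so that the signals of most agents are exactly independent of it.

*Construction.* If $N\ge nT$, put $J_t=t$. Otherwise put $J_t=1$ for all $t$. Call the agents $J_t$ *speakers* and all others *listeners*. There are at most $N/n$ speakers. Speakers will never have in-neighbors, and listeners will never have out-neighbors.

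Let $\delta=1/n$ and $q=(1-\delta)/2$. Draw a set $G$ of $n^2$ arms uniformly. Let $\mathcal H_t$ be generated by $G$ and by the rewards, the round types defined below, and the arms $k_{J_s}(s)$ of all rounds $s<t$. Put

$$
\pi_k(t)=\Pr\big(k_{J_t}(t)=k\mid\mathcal H_t\big),\qquad U_t=\{k\in G:\pi_k(t)\le\delta\}.
$$

With fresh randomness, round $t$ is given one of three types.

- **Type I, probability $q$.** Arms in $U_t$ pay $1$ and the others pay $0$. Every listener gives weight $a$ to itself and $1-a$ to $J_t$.
- **Type II, probability $q$.** There are no edges. Arms in $U_t$ pay $0$ and the others pay $a$.
- **Type III, probability $\delta$.** There are no edges. An arm $k\in U_t$ pays $a$ with probability $q\pi_k(t)/\delta$, and $1$ otherwise. The other arms pay $1$.

This defines an adaptive environment. When $J_t=t$ it is oblivious, by induction. Indeed, suppose that the rounds before $t$ depend only on the environment's own randomness. Then $\mathcal H_t$ involves only that randomness and $\omega_1,\dots,\omega_{t-1}$, so it is independent of $\omega_t$. Hence $\pi(t)$ is a function of the earlier rewards alone.

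*Signals.* Fix a listener $i$. Its seed is independent of the environment and of the speakers. Condition on $\mathcal H_t$ and $\omega_i$. This determines its earlier signals and its arm $k=k_i(t)$, while the arm of $J_t$ still has law $\pi(t)$.

If $k\notin U_t$, then $Y_i(t)$ equals $0,a,1$ with probabilities $q,q,\delta$. If $k\in U_t$, the three probabilities are

$$
q,\qquad q(1-\pi_k)+q\pi_k=q,\qquad q\pi_k+(\delta-q\pi_k)=\delta.
$$

The two laws agree. The signals of agent $i$ are therefore i.i.d. and independent of $(G,\omega_i)$. It follows that $k_i(t)$ is independent of $G$, and

$$
\Pr(k_i(t)\in G)=n^2/K\le1/n.
$$

*Rewards.* An arm outside $U_t$ has conditional mean reward $aq+\delta$. An arm in $U_t$ has conditional mean between $q$ and $q+\delta$. A listener thus earns at most $aq+\delta+q/n\le a/2+3/(2n)$ per round in expectation. The speakers together earn at most $N/n$ per round. This proves the bound on $S$ on average over $G$, and we fix a value of $G$ for which it holds.

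At most $n$ arms have $\pi_k(t)>\delta$, so $|U_t|\ge(1-1/n)|G|$. Averaging over the arms of $G$ gives $R^*\ge NTq(1-1/n)\ge\frac{NT}2(1-2/n)$. □

The oblivious case of Theorem 2 uses a new speaker in every round. With $N$ fixed and $T\to\infty$, speakers are heard repeatedly and might transmit a random seed, as the players of [8] do. The following construction works whatever they transmit.

**Lemma 1:** Let $2\le L<N$ be an integer, $b=a+(1-a)/L$, $\eta=L/\sqrt K$, and $b<c<1$. For every $T$ and every consensus-driven policy, there are a number $\theta\ge0$ and oblivious environments A and B, where B has no edges, such that

$$
R^*_{\rm A}\ge\frac{NT}2(1-\eta),\qquad S_{\rm A}\le\frac T2\big[Nc+(1-c)(L+\theta)\big], \tag{8}
$$

$$
\overline{\mathrm{Regret}}_{\rm B}\ge\frac T2\big[(c-b)\theta-N\eta\big]. \tag{9}
$$

*Proof:* Call agents $1,\dots,L$ speakers and the others listeners.

*Environment A.* Speakers never have in-neighbors. Given the rewards before round $t$, their arms in round $t$ are therefore independent, with laws $\pi^1(t),\dots,\pi^L(t)$ determined by those rewards. Let $\bar\pi(t)$ be the average of these laws, and put

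$$
\delta=\frac2{L\sqrt K},\qquad U_t=\{k<K:\bar\pi_k(t)\le\delta\}.
$$

Toss a fair coin. On heads, arms in $U_t$ pay $1$ and the others pay $0$; one speaker $J_t$ is drawn uniformly, and every listener gives weight $a$ to itself and $1-a$ to $J_t$. On tails, there are no edges, arm $K$ pays $c$, and the others pay $0$. This environment is oblivious. All listeners have the same vector (1), which we denote by $y(t)$.

*Environment B.* Before play begins, simulate A and its speakers with independent copies of their seeds. Use the resulting vectors $y(t)$ as rewards, with no edges.

In both environments a listener receives $y_{k_i(t)}(t)$. The sequence $y$ has the same law in both and is independent of the listeners' seeds. Hence

$$
\theta=\frac1T\sum_t\sum_{i>L}\Pr(k_i(t)\ne K)
$$

has the same value in A and B.

In A, at most $1/\delta\le\eta(K-1)$ of the arms $k<K$ lie outside $U_t$. Averaging over $k<K$ gives the bound on $R^*_{\rm A}$. Before the coin is tossed, arm $K$ has mean reward $c/2$ and every other arm has mean at most $1/2$. This gives the bound on $S_{\rm A}$.

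In B, let $C_t$ be the event that two simulated speakers choose the same arm of $U_t$ in round $t$. Then

$$
\Pr(C_t)\le\mathbb E\sum_{k\in U_t}\sum_{j<j'}\pi^j_k\pi^{j'}_k\le\frac{L^2}2\,\mathbb E\sum_{k\in U_t}\bar\pi_k^2\le\frac{L^2\delta}2=\eta.
$$

Condition on all real and simulated seeds and on the rounds before $t$. This fixes all arms of round $t$ and leaves the coin and $J_t$ uniform. Outside $C_t$, each arm $k<K$ has mean reward at most $b/2$. Each real agent therefore earns, in conditional mean, at most

$$
\tfrac12\big(c-(c-b)\mathbf 1[k_i(t)\ne K]+\mathbf 1[C_t]\big).
$$

Summing and using $R^*_{\rm B}\ge NTc/2$ proves (9). □

We say that a policy, defined for every horizon, has *no regret in isolation* if its worst-case regret over oblivious environments without edges is $o(T)$. By (6), the tuned policy of Theorem 1 has this property.

**Theorem 3:** Consider any consensus-driven policy.

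(i) If $N\ge3$, then for every $T$ some oblivious environment gives

$$
\overline{\mathrm{Regret}}\ge\Big(\frac{(1-a)(N-2)}{16}-\frac N{\sqrt K}\Big)T.
$$

This is at least $NT/200$ when $K\ge200^2$.

(ii) Fix an integer $n\ge4$, $N\ge n^2$, and $K\ge n^6$. If the policy has no regret in isolation, then as $T\to\infty$ there are oblivious environments with

$$
R^*\ge\frac{NT}2\Big(1-\frac1{n^2}\Big),\qquad S\le\frac{NT}2\Big(a+\frac4n+o(1)\Big).
$$

*Proof:* For (i), apply Lemma 1 with $L=2$ and $c=(3+a)/4$, so that $1-c=c-b=(1-a)/4$. When the two regrets are added, $\theta$ cancels:

$$
\overline{\mathrm{Regret}}_{\rm A}+\overline{\mathrm{Regret}}_{\rm B}\ge\frac T2\Big[\frac{(1-a)(N-2)}4-\frac{4N}{\sqrt K}\Big].
$$

One of them is at least half of this. The numerical bound follows from $(1-a)(N-2)\ge N/6$.

For (ii), take $L=n$ and $c=b+1/n<1$. Then $\eta\le n^{-2}$ and $c\le a+2/n$. The regret in B is $o(T)$, so (9) gives $\theta\le N/n+o(1)$. Substitute this and $L\le N/n$ into (8). □

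Uniform connectivity, which [6] suggests as a route to better bounds, does not remove these obstacles. After each round of a construction, insert a round with zero rewards on a directed cycle through all agents, with weights $1/2$. The inserted signals are all zero, so a policy for the $2T$ rounds induces a consensus-driven policy for the original $T$ rounds. The same bounds thus hold at horizon $2T$ on networks that are strongly connected in every second round.

Shared randomness does remove them.

**Proposition 1:** Suppose that in each round all agents sample from (2) by applying the inverse distribution function to one common, fresh uniform random number, hidden from the environment. Then in every environment

$$
\overline{\mathrm{Regret}}\le(\alpha+\beta K)R^*+\frac{N\ln K}\beta.
$$

With the tuning of Theorem 1, this is at most $2N\sqrt{2KT\ln K}$.

*Proof:* Agents with equal weights choose the same arm. Row-stochasticity then gives $Y_i(t)=x_{k_i(t)}(t)$, so their weights remain equal. By induction each agent runs ordinary Exp3 on $x$, and (6) holds with $x_k$ in place of $y_{i,k}$. □

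## 4. Two-Armed Example

The environments of Sect. 3 use many arms and specially chosen networks. The distributed Exp3 policy itself, with independent sampling, fails in much simpler situations, including constant rewards on a fixed strongly connected graph.

In this section $K=2$, and the weights are any deterministic sequence in which every agent has an in-neighbor in every round. Implied constants, and the meaning of "large $T$", depend only on $N$ and $a$.

**Theorem 4:** Under these assumptions, let $T$ be large, $1/T\le\beta\le(\ln T)^{-3}$, and $2\beta\le\alpha\le1/2$.

(i) The worst-case regret of the distributed Exp3 policy over i.i.d. reward vectors is

$$
\Theta\big(1/\beta+\alpha T+T\sqrt\beta\big).
$$

Constant rewards attain the lower bound.

(ii) Some deterministic reward sequence with at most one change gives regret $\Omega(T)$.

We first describe the dynamics. Put $z_i=\ln(w_{i,1}/w_{i,2})$ and $z=\min_i z_i$. A round changes $z_i$ by at most $\beta/p_{i,k_i}\le1$. Suppose that the rewards of the round are independent of the past, with means $\mu_1,\mu_2$. The conditional mean increment of $z_i$ is then $\beta D_i$, where

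$$
D_i=\mu_1m_{i,1}-\mu_2m_{i,2},\qquad m_{i,k}=a_{ii}+\sum_{j\ne i}a_{ij}p_{j,k}\in[a,1].
$$

By (2),

$$
m_{i,1}-m_{i,2}=(1-\alpha)\sum_{j\ne i}a_{ij}\tanh(z_j/2). \tag{10}
$$

**Lemma 2:** Let $|h|\le1$, $d>0$, $0<\gamma\le1$, and $\lambda=\gamma/(500\beta)$. Suppose that from round $t_0$ on, $z\ge h$ implies $D_i\ge\gamma$ for all $i$. Given a history with $z(t_0)\ge h+d$, the probability that $z(t)<h$ for some $t_0\le t\le T$ is at most $N(e^{-\lambda d}+Te^{-\lambda})$.

*Proof:* Stop $V_i=e^{-\lambda(z_i-h)}$ when $z$ first falls below $h$. Consider a round before stopping. If $z_i\le3$, both probabilities of agent $i$ exceed $1/22$. The increment $\xi$ of $z_i$ then satisfies $|\xi|\le22\beta$, and conditionally

$$
\mathbb Ee^{-\lambda\xi}\le1-\lambda\beta\gamma+484\lambda^2\beta^2\le1.
$$

If $z_i>3$, the next value of $z_i$ exceeds $2$, so the next value of $V_i$ is at most $e^{-\lambda}$. The final mean of $V_i$ is therefore at most $e^{-\lambda d}+Te^{-\lambda}$. Stopping forces $V_i>1$ for some $i$, and Markov's inequality finishes the proof. □

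*Proof of Theorem 4:* Since $T\le\exp(\beta^{-1/3})$, for each fixed $s>0$ and large $T$ we have

$$
Te^{-s/\sqrt\beta}\le\sqrt\beta. \tag{11}
$$

*Step 1: the upper bound.* By symmetry assume $\Delta=\mu_1-\mu_2\ge0$. The regret equals $\Delta\sum_i\mathbb E\sum_tp_{i,2}(t)$, so we may assume $\Delta>\sqrt\beta$. If $z\ge-a\Delta$, then (10) gives

$$
D_i=\Delta m_{i,1}+\mu_2(m_{i,1}-m_{i,2})\ge a\Delta/2.
$$

Let $\tau$ be the number of rounds before the first $t\le T$ with $z(t)<-a\Delta$, and let $\tau=T$ if there is none. Lemma 2 with $h=-a\Delta$, $d=a\Delta$, and $\gamma=a\Delta/2$, together with (11), yields

$$
\Pr(\tau<T)\le N\big(e^{-a^2\Delta^2/(1000\beta)}+\sqrt\beta\big).
$$

The rounds after $\tau$ thus contribute at most $NT\Delta\Pr(\tau<T)=O(T\sqrt\beta)$. For $t\le\tau$, the conditional mean of $y_{i,1}-Y_i$ is $p_{i,2}D_i\ge a\Delta p_{i,2}/2$. By (6), these rounds contribute $O(\alpha T+1/\beta)$.

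*Step 2: the terms $1/\beta$ and $\alpha T$.* Take constant rewards $(1,0)$. Then $z_i$ is nondecreasing, so $p_{i,1}\ge1/2$ and each increment is at most $2\beta$. For $t\le1+1/\beta$ we have $z_i(t)\le2$ and hence $p_{i,2}(t)\ge1/9$. Also $p_{i,2}\ge\alpha/2$ always. For all admissible parameters, even outside the range of the theorem,

$$
\overline{\mathrm{Regret}}\ge N\max\big\{\alpha T/2,\ \min(T,1/\beta)/9\big\}. \tag{12}
$$

*Step 3: lock-in on the worse arm.* Fix $C>0$ with $C^2\ge8N$ and $Ne^{-aC^2/5000}\le1/8$. For $C\sqrt\beta\le h\le1$, consider the rewards

$$
(1-\Delta,\,1),\qquad \Delta=ah/10. \tag{13}
$$

Every agent has $\sum_{j\ne i}a_{ij}\ge a$, and $(1-\alpha)\tanh(h/2)\ge h/5$. So $z\ge h$ implies $D_i\ge ah/5-\Delta=\Delta$. Apply Lemma 2 with $d=h$ and $\gamma=\Delta$, and use (11). Starting from $z\ge2h$, with probability at least $3/4$ we have $z\ge h$ in all remaining rounds. In those rounds every agent has $p_{i,1}\ge1/2$.

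*Step 4: the term $T\sqrt\beta$.* Use (13) throughout, with $h=C\sqrt\beta$. Let $r=\lfloor1/(4\beta)\rfloor$, so that $1/(8\beta)\le r\le T/4$. We claim that the event $E=\{z(r+1)\ge2h\}$ has probability $\Omega(1)$.

While $|z_i|\le1$, both probabilities of agent $i$ lie in $[1/4,3/4]$ and its increments are at most $4\beta$ in size. These bounds therefore hold on every path during the first $r$ rounds.

Let $P$ be the true law of these rounds. Let $Q$ be the law under which each agent instead draws arm 1 with probability $p_{i,1}+\kappa$, where $\kappa=25h/a\le1/4$, and the update (3) is unchanged. Under $Q$ the expected upward move of $z_i$ does not decrease, and the expected downward move is at most $\beta(1-\kappa)m_{i,2}$. The drift is thus at least $\beta(D_i+a\kappa)$. When $z\ge-h$, we have $D_i\ge-h/2-\Delta\ge-h$, so the drift is at least $24\beta h$.

The martingale part of $z_i$ under $Q$ has variance at most $16\beta^2r\le4\beta$. By Kolmogorov's inequality, all $N$ martingale parts stay in $[-h,h]$ with probability at least $1-4N/C^2\ge1/2$. On that event, induction gives $z(t)\ge24\beta h(t-1)-h$ for $t\le r+1$. Hence $Q(E)\ge1/2$.

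The likelihood ratio of one draw has conditional second moment $1+\kappa^2/(p_{i,1}p_{i,2})\le e^{6\kappa^2}$ under $P$. By the Cauchy–Schwarz inequality,

$$
P(E)\ge\frac{Q(E)^2}{\mathbb E_P[(dQ/dP)^2]}\ge\frac14e^{-6N\kappa^2r}=\Omega(1),
$$

because $\kappa^2r\le625C^2/(4a^2)$. Step 3 now gives regret $\Omega(\Delta T)=\Omega(T\sqrt\beta)$. Together with (12), this proves (i).

*Step 5: one change.* Put $h=1$, $\Delta=a/10$, and $r=\lceil8/(a\beta)\rceil$. If $r>\Delta T/8$, then (12) already gives linear regret. Otherwise use rewards $(1,0)$ for $r$ rounds and (13) afterwards.

In each of the first $r$ rounds, an agent chooses arm 1 with conditional probability at least $1/2$. Each such choice raises $z_i$ by at least $a\beta$, and $z_i$ never decreases. By the Azuma–Hoeffding inequality, all agents choose arm 1 at least $r/4$ times with probability at least $1-Ne^{-r/8}\ge8/9$, and then $z(r+1)\ge2$. By Step 3, $\mathbb Ep_{i,1}(t)\ge\frac89\cdot\frac34\cdot\frac12=\frac13$ for all $t>r$. Comparison with arm 2 gives

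$$
\overline{\mathrm{Regret}}\ge N\Delta(T-r)/3-Nr\ge N\Delta T/6.
$$

This proves (ii). □

Outside the parameter range of Theorem 4, (12) gives regret $\Omega(T/\ln^3T)$. For two arms with i.i.d. rewards, the best worst-case regret over all admissible parameters is therefore $\Theta(T^{2/3})$, attained by $\beta=T^{-2/3}$ and $\alpha=2\beta$.

The tuning of [6, Proposition 1], with reward bound $R=NT$, has $\alpha=2\beta$ and $\beta=\Theta(T^{-1/2})$. Its worst-case regret is $\Theta(T^{3/4})$ for i.i.d. rewards and linear when one change is allowed. The hard constant instance has a gap of order $\sqrt\beta$, so experiments with well-separated arms need not reveal the effect.

## 5. Conclusion

We determined the fraction of the best arm's reward that can be guaranteed from the consensus signal (1) and private randomness. For long horizons it tends to the minimum weight $a$ as the numbers of arms and agents grow. This holds against adaptive adversaries, against oblivious adversaries when agents far outnumber rounds, and against oblivious adversaries with $N$ independent of $T$ for policies that have no regret in isolation. The distributed Exp3 policy attains this fraction, and common sampling raises it to one. For two arms with i.i.d. rewards, on networks where every agent always has an in-neighbor, we found the order of its worst-case regret and the best parameters.

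Two questions remain open. For arbitrary consensus-driven policies against an oblivious adversary, with $N\ge3$ fixed and enough arms, we proved linear regret but did not determine the optimal fraction. We also do not know whether some consensus-driven policy has sublinear regret on every fixed directed network.
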